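# Real-Time Search with Arbitrary Heuristics: Convergence and Tight Bounds on the Number of Trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shimbo and Ishida proved that LRTA\* converges under admissible heuristics even if its estimates are allowed to decrease, and left the inadmissible case open. We remove admissibility and determine how many trials the learning can take. We show that (1) LRTA\* converges from every real-valued initial heuristic, to solutions whose error is at most the largest initial overestimate, and that (2) in an undirected unit-cost space with $n$ non-goal states, only $O(n^{3/2})$ trials miss this guarantee, whatever the heuristic. The bound is tight. For admissible heuristics it improves the quadratic bound given by the earlier proof. We also show that (3) Moving-Target Search with decreasing estimates, although complete, can fail to converge even from a perfect heuristic.

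## 1 INTRODUCTION

A real-time search agent alternates between looking at its neighborhood, revising a heuristic estimate, and moving. Two guarantees are usually asked of it. *Completeness* means that every trial reaches the goal. *Convergence* means that, when the estimates are kept from one trial to the next, learning eventually stops and leaves the agent with good solutions. Korf's Learning Real-Time A\* (LRTA\*) [10] has both properties if the initial heuristic is admissible.

Inadmissible heuristics are often easier to obtain and can shorten the learning [7, 13]. Their analysis has relied on estimates that never decrease, whereas the plain LRTA\* update can move an estimate in either direction. Shimbo and Ishida [12] studied this plain update and proved two theorems: Moving-Target Search (MTS) is complete for every heuristic, and LRTA\* converges for every admissible heuristic. They singled out convergence with inadmissible, possibly decreasing estimates as the most challenging remaining problem.

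We solve that problem in a sharp quantitative form. Let $n$ be the number of non-goal states, $D$ the largest distance to the goal, and $e$ the largest initial overestimate, and put $L=\min\{n,\lfloor D+e\rfloor\}$. The paper has three parts.

1. In every finite state space with positive costs, the estimates stop changing after finitely many trials. From then on, each trial costs at most $e$ more than the optimum (Theorem 1).
2. In the undirected unit-cost spaces of [12], at most $n(\sqrt{8L}+3)$ trials exceed that cost, and at most $2n(L+1)$ trials change an estimate (Theorem 2). Both bounds are optimal up to constant factors (Theorem 3).
3. No such guarantee holds for the MTS algorithm of [12] (Theorem 4).

Table 1 compares these results with earlier ones.

**Table 1.** Convergence results. Worst-case counts refer to undirected unit-cost spaces.

| Algorithm | Heuristic | Estimates may decrease | Earlier work | This paper |
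|---|---|---|---|---|
| LRTA\* | Inadmissible | No | Converges [4, 13] | See Remark 2 |
| LRTA\* | Admissible | Yes | Converges [2, 12]; at most $nD$ suboptimal trials† | $\Theta(n\sqrt D)$ suboptimal trials |
| LRTA\* | Arbitrary | Yes | Open in [12] | Converges; $\Theta(n\sqrt L)$ trials with error above $e$ |
| MTS | Admissible or not | Yes | Open in [12] | Need not converge |

† From inequality (17) of [12], for nonnegative heuristics.

## 2 PRELIMINARIES

### 2.1 State space and heuristics

A *state space* is a finite directed graph $(X,A)$ without loops, with costs $w(x,z)>0$ and a goal $y$ that is reachable from every state. It is *undirected* if every action has a reverse action of the same cost, and *unit-cost* if all costs are one. Let $h^\star(x)$ be the optimal cost from $x$ to $y$, and put $n=|X|-1\ge1$ and $D=\max_x h^\star(x)$.

A *table* is any function $h:X\to\mathbb R$ with $h(y)=0$. The condition at the goal is a normalization, since adding a constant to all estimates does not affect the moves of LRTA\*. The initial table is $h_0$, and

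$$e=\max_{x\in X}\,[h_0(x)-h^\star(x)]\ \ge 0 .$$

Thus $h_0$ is admissible exactly when $e=0$.

### 2.2 Bottleneck costs

We measure solutions against a benchmark that is at least as strict as $h^\star+e$. It is the minimax quantity familiar from the analysis of A\* with inadmissible heuristics [1, 5].

**Definition 1** A *route* from $x$ is a walk $x=v_0,\dots,v_r=y$ that meets $y$ only at its end. Let $g_j$ be the cost of its first $j$ actions. For a table $h$ and a state $x\ne y$, the *bottleneck cost* and the *ceiling* are

$$B_h(x)=\min_{\text{routes}}\ \max_{1\le j\le r}\,[g_j+h(v_j)],\qquad U_h(x)=\min_{\text{routes}}\ \max_{0\le j\le r}\,[g_j+h(v_j)].$$

We set $B_h(y)=U_h(y)=0$ and abbreviate $B_{h_0}$ to $B$.

Cutting a closed subwalk out of a route deletes some terms and lowers the later ones. Both minima are therefore attained by simple paths. In particular, $B_h(x)$ does not depend on $h(x)$. Splitting off the first action gives, for $x\neq y$,

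$$B_h(x)=\min_{(x,z)\in A}[w(x,z)+U_h(z)],\qquad U_h(x)=\max\{h(x),B_h(x)\}. \tag{1}$$

The last term of a route is its cost, and an optimal route is always a candidate. Hence

$$h^\star\le B_h\le U_h,\qquad U_{h_0}\le h^\star+e . \tag{2}$$

In the same way, $h_0\le(1+\varepsilon)h^\star$ with $\varepsilon\ge0$ implies $B\le(1+\varepsilon)h^\star$. Guarantees stated in terms of $B$ thus cover multiplicative errors as well as additive ones.

## 3 CONVERGENCE OF LRTA\* WITH ARBITRARY HEURISTICS

### 3.1 The LRTA\* algorithm

Figure 1 shows one trial. In undirected unit-cost spaces it is the algorithm analyzed in [12].

> 1. Place the problem solver at an initial state $x\ne y$.
> 2. Until $x=y$, repeat:
>    - (a) Choose a successor $z$ of $x$ that minimizes $w(x,z)+h(z)$, breaking ties arbitrarily.
>    - (b) Set $h(x)\leftarrow w(x,z)+h(z)$, and then $x\leftarrow z$.

**Figure 1.** One trial of LRTA\*

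A *run* is a sequence of trials, each beginning with the table left by its predecessor. Trial $i$ has initial state $x_0^i$ and cost $c(i)$. The initial states may vary, and both they and the tie-breaking may be chosen by an adversary.

**Definition 2** A trial is a *learning trial* if one of its updates changes an estimate. Trial $i$ is an *overrun* if $c(i)>B(x_0^i)$.

By (2), every trial that costs more than $h^\star(x_0^i)+e$ is an overrun. For admissible $h_0$, the overruns are exactly the suboptimal trials.

### 3.2 Ceilings and tokens

Although the estimates are not monotone, their ceilings are.

**Lemma 1** *No update increases $U_h$ or $B_h$ at any state. If an update at $x$ turns $h$ into $h'$, then $U_{h'}(x)=B_h(x)$.*

**Proof** Since $h\le U_h$, equation (1) gives $h'(x)\le B_h(x)=B_{h'}(x)$. Hence $U_{h'}(x)=B_h(x)\le U_h(x)$.

For $v\ne x,y$, take a simple path attaining $U_h(v)$. Only a term at $x$ can be affected by the update. Suppose the path reaches $x$ at cost $g$ and continues to $x^+$. The new term satisfies

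$$g+h'(x)\le g+w(x,x^+)+h(x^+),$$

and the right side is the old term at $x^+$. So $U_{h'}(v)\le U_h(v)$. The claim for $B_h$ follows from (1). □

The *deficit* of a state under the current table $h$ is

$$\delta(x)=U_h(x)-h(x)\ \ge0 .$$

The deficit of a fixed state can rise and fall. However, LRTA\* copies a value from $z$ and then, unless $z$ is the goal, overwrites $h(z)$ at the very next update. We may therefore regard the value as having moved, and follow it.

**Definition 3** Before the run, one *original token* is put on each non-goal state. At the start of each trial, the token on the initial state is discarded and a *fresh token* is put on $y$. When the problem solver moves from $x$ to $z$, the token on $z$ *slides* to $x$. The *value* and the *deficit* of a token are the current estimate and deficit of the state it occupies.

During a trial, every state except the problem solver's holds exactly one token. A slide from $z$ to $x$ adds $w(x,z)$ to the token's value, and nothing else changes that value. Original tokens never occupy $y$.

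**Lemma 2** *The deficit of a token never increases, so fresh tokens always have deficit zero. If a token returns to a state after slides of total cost $\ell$, its deficit has fallen by at least $\ell$.*

**Proof** A resting token keeps its value, and its ceiling does not increase by Lemma 1. Suppose a token slides from $z$ to $x$, and let $h$ be the table before the move. By Lemma 1 its deficit changes from $U_h(z)-h(z)$ to $B_h(x)-w(x,z)-h(z)$. The decrease is

$$w(x,z)+U_h(z)-B_h(x), \tag{3}$$

which is nonnegative by (1). Finally, on a return to the same state, the value has grown by $\ell$ and the ceiling has not grown. □

We call (3) the *loss* of the slide.

**Lemma 3** *The cost of any initial segment of a trial from $x_0$ is at most $B(x_0)$ plus the total loss of the slides in that segment. In particular, in every overrun some original token slides with positive loss.*

**Proof** Let $x_j$ be the state after $j$ moves, and let $\beta_j\ge0$ be its bottleneck cost under the table at that moment. Consider the move from $x_j$ to $x_{j+1}$. By (2) and Lemma 1, the ceiling of $x_{j+1}$ before this move is at least $\beta_{j+1}$. The loss is therefore at least

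$$w(x_j,x_{j+1})+\beta_{j+1}-\beta_j .$$

Sum over $j$ and use $\beta_0\le B(x_0)$. The last assertion holds because fresh tokens have no deficit to lose. □

Call a trial *quiet* if no original token slides or is discarded in it. For $x\neq y$, the *record* of $x$ is the sequence of values that successive fresh tokens have while they occupy $x$.

**Lemma 4** *The record of $x$ is nonincreasing. Each entry is the cost of a simple path from $x$ to $y$ and is at most $U_{h_0}(x)$. In every quiet learning trial, some record strictly decreases.*

**Proof** A fresh token has deficit zero, so its value on $x$ is the current ceiling of $x$. Lemma 1 gives the monotonicity and the upper bound. By Lemma 2 a fresh token never returns to a state. Its trajectory, read backwards, is thus a simple path to $y$, and the cost of that path is its value.

Consider an update at $x$ in a quiet trial. The old estimate is the value that the last token on $x$ had there. That token either was discarded at the start of this trial or slid during the preceding move, so it is fresh. The new estimate is the value of the token now sliding onto $x$, which is also fresh. The two estimates are consecutive entries of the record, so any change is a strict decrease. □

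### 3.3 Convergence proof

**Theorem 1** *The following hold for every state space, every initial table, and every run of LRTA\*.*

*(a) Every trial ends, and*

$$\sum_i\max\{0,\ c(i)-B(x_0^i)\}\ \le\ \sum_{x\in X}[U_{h_0}(x)-h_0(x)]. \tag{4}$$

*(b) There are only finitely many learning trials.*

*(c) If trial $i$ is not a learning trial, it follows a simple path on which every estimate equals the remaining cost of the path, and $c(i)\le B(x_0^i)\le h^\star(x_0^i)+e$.*

**Proof** (a) By Lemma 2, the losses of all slides in the run sum to at most the initial deficits of the original tokens. This is the right side of (4). Lemma 3 then bounds the cost of every initial segment of a trial. Action costs have a positive minimum, so the trial ends. Applying Lemma 3 to the completed trials gives (4).

(b) The value of a token never exceeds $\max_x U_{h_0}(x)$, and each slide raises it by at least the minimum action cost. Each original token therefore slides finitely often, and it is discarded at most once. Thus all but finitely many trials are quiet. There are finitely many simple paths, so by Lemma 4 only finitely many quiet trials are learning trials.

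(c) Every move from $x$ to $z$ in such a trial satisfies $h(x)=w(x,z)+h(z)$, with the same table $h$ throughout. The estimates strictly decrease along the path and equal its remaining costs. By (1) and Lemma 1,

$$c(i)=\min_{(x_0^i,z)\in A}[w(x_0^i,z)+h(z)]\le B_h(x_0^i)\le B(x_0^i).\qquad\square$$

The case $e=0$ contains the convergence theorem of [12].

**Remark 1** The error $e$ in (c) cannot be reduced. For a positive integer $e$, join a state $s$ to $y$ by a unit-cost path $s,u,y$ and by a second path of length $e+2$. Give $u$ the estimate $e+1$, and give each state of the second path its distance to $y$ along that path. The largest overestimate is $e$, and LRTA\* started at $s$ may follow the second path forever.

## 4 THE NUMBER OF TRIALS IN UNDIRECTED STATE SPACES

The right side of (4) grows with the errors of the heuristic, and it can be quadratic in $n$ even for nonnegative admissible heuristics and unit costs. We now show that far fewer trials can be overruns. In an undirected space, a trial that moves a token and leaves it with a large deficit must also move many tokens with small deficits, and those have few slides left.

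### 4.1 Exit paths

Fix a completed trial and a state $x\ne y$ visited in it. The *exit* of $x$ is the state to which the problem solver went on its last departure from $x$. Following exits repeatedly gives the *exit path* from $x$. The times of last departure increase along this path, so it is simple and ends at $y$.

At the end of the trial, each visited non-goal state holds the token that slid onto it from its exit. Conversely, every token that slid during the trial ends on a visited state.

**Lemma 5** *Let the state space be undirected. If $z$ is the exit of $x$, then at the end of the trial*

$$\delta(x)\le\delta(z)+2w(x,z).$$

**Proof** If $z=y$, the token on $x$ is fresh and $\delta(x)=0$. Otherwise the last update at $z$ came after the last update at $x$. Since $x$ is a successor of $z$, the final table satisfies $h(z)\le w(x,z)+h(x)$. By (1),

$$\delta(x)\le\max\{0,\ w(x,z)+U_h(z)-h(x)\}\le\delta(z)+2w(x,z).\qquad\square$$

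**Corollary 1** *Let the state space be undirected, and suppose an original token slides in a trial. Then, for some action $(x,z)$, some original token makes its last slide of that trial from $z$ to $x$ and ends the trial with deficit at most $2w(x,z)$.*

**Proof** Take the exit path from the final position of an original token that slid. Let $x$ be the last state on it that holds an original token. The exit of $x$ is the goal or holds a fresh token, so its deficit is zero. Apply Lemma 5. □

Recall that $L=\min\{n,\lfloor D+e\rfloor\}$.

**Lemma 6** *Let the state space be unit-cost, and let $r\ge0$ be an integer. For each original token, there are at most $L+r$ trials in which it slides and at whose end its deficit is at most $r$.*

**Proof** It suffices to show that the token slides at most $L-1+r$ times after the first such trial. We give two bounds.

At the end of that trial the token is on a non-goal state, whose ceiling is at least one. Its value is thus at least $1-r$. Each slide adds one, and the value never exceeds $D+e$. So at most $\lfloor D+e\rfloor-1+r$ slides remain.

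For the second bound, decompose the remaining finite trajectory as follows. Skip from the current state to its last occurrence, take the next slide if there is one, and repeat. The slides taken form a simple path on non-goal states, so there are at most $n-1$ of them. The skipped parts are closed walks in disjoint time intervals, and by Lemma 2 their total length is at most $r$. So at most $n-1+r$ slides remain. □

### 4.2 Upper bounds

**Theorem 2** *In an undirected unit-cost state space, for every initial table, every run of LRTA\* contains*

*(a) at most $2n(L+1)$ learning trials, and*

*(b) at most $n(\sqrt{8L}+3)$ overruns.*

*In particular, there are $O(n^2)$ learning trials and $O(n^{3/2})$ overruns, with constants independent of the heuristic.*

**Proof** (a) By Corollary 1 and Lemma 6 with $r=2$, original tokens slide in at most $n(L+2)$ trials. They are discarded in at most $n$ trials. All other trials are quiet. By Lemma 4 every record is a nonincreasing sequence in $\{1,\dots,L\}$, so at most $n(L-1)$ quiet trials are learning trials. The three counts add up to $2n(L+1)$.

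(b) We may assume that $h_0$ is integer-valued. Indeed, a successor that minimizes $h$ also minimizes $\lfloor h\rfloor$, and $\lfloor 1+h(z)\rfloor=1+\lfloor h(z)\rfloor$. The same moves therefore form a run from the table $\lfloor h_0\rfloor$. Rounding down increases neither $B$ nor $L$, so overruns remain overruns and the claimed bound does not grow. All deficits are now integers.

Fix an integer $m\ge1$. For each overrun, use Lemma 3 to select an original token that slides with positive loss. Let $d$ be its deficit at the end of the trial.

*Case 1: $d\le 2m-2$.* Charge the trial to the pair consisting of the token and $d$. The token's deficit never increases, and it strictly decreases in each trial for which the token is selected. No pair is charged twice, so there are at most $n(2m-1)$ such trials.

*Case 2: $d\ge 2m-1$.* Follow the exit path from the token's final position. The deficits along it start at $d$ and end at zero, and by Lemma 5 they drop by at most two per step. For $j=1,\dots,m$, the last state of the path with deficit at least $2j-1$ therefore has deficit $2j-1$ or $2j$.

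These $m$ states are distinct. Their tokens slid during the trial, and they are original because their deficits are positive. So $m$ distinct original tokens slide in this trial and end it with deficit at most $2m$. By Lemma 6 there are at most $n(L+2m)/m$ such trials.

The total is at most $n(2m+1+L/m)$. Taking $m=\lceil\sqrt{L/2}\,\rceil$ gives the stated bound. □

### 4.3 Lower bounds

We construct undirected unit-cost spaces in which both bounds are attained up to constant factors. Let $k,m\ge1$ be integers, let $T=k(k+1)/2$, and let $D\ge T+3k+3$. Each state has a *level*, and the graph has three parts.

- The *spine* is a path $y=v_0,v_1,\dots,v_D$, with $v_i$ at level $i$. Every trial starts at $v_D$.
- There are $m$ *feeders*. Each is a path from $v_k$ to $v_{2k+2}$ with $k+1$ inner states of its own, at levels $k+1,\dots,2k+1$.
- There are $k$ *bypasses*. Put $j_k=3k+1$, and $j_{r-1}=j_r+r$ for $r=k,\dots,2$, so that $j_1=3k+T$. Bypass $r$ is a path $v_{j_r},b_r,p_r,v_{j_r+3}$, with new states $b_r$ and $p_r$ at levels $j_r+1$ and $j_r+2$.

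There are $D+m(k+1)+2k$ non-goal states. Every edge joins consecutive levels, and every non-goal state has a lower neighbor. Hence $h^\star$ is the level.

Let $h_0=h^\star$, except that the feeder states at level $k+i$ have estimate $k-i$ for $i=1,\dots,k$. This table is nonnegative and admissible. By (2) and Lemma 1, the ceiling equals $h^\star$ throughout the run. Read upwards, the initial deficits inside each feeder are $2,4,\dots,2k,0$.

**Lemma 7** *This instance has a run with at least $mT$ suboptimal trials. For $k=1$ it also has a run with at least $m(D-1)$ learning trials.*

**Proof** We first restate the algorithm in terms of deficits. Say that a neighbor $z$ of $x$ *offers* $\delta(z)$ if it is below $x$, and $\delta(z)-2$ if it is above $x$. Then $1+h(z)$ equals $h^\star(x)$ minus the offer. So the problem solver moves to a neighbor with the largest offer and sets $\delta(x)$ to that offer.

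*Sweeps.* Let $P=(u_0,\dots,u_D)$ be a path with $u_i$ at level $i$. Suppose that $\delta(u_i)\le\delta(u_{i-1})+2$ for all $i\ge1$, and that no state outside $P$ offers more than zero to a state of $P$. Then a trial may descend along $P$, replacing each $\delta(u_i)$ by the old $\delta(u_{i-1})$.

To check this, suppose the problem solver has reached $u_i$. The state $u_{i-1}$ offers its old deficit, which is nonnegative. The state $u_{i+1}$, if there is one, has just been updated and offers the old $\delta(u_i)$ minus two, which is no larger. All other offers are at most zero. We call such a trial a *sweep*.

A *train of length $r$* consists of deficits $2,4,\dots,2r$ on consecutive states of $P$, read upwards. Its *head* is the highest of these states. A sweep moves a train up by one level.

The run has one phase for each feeder. At the start of a phase, all deficits outside the unused feeders are zero. An unused feeder never obstructs a sweep, because its lowest inner state offers $2-2=0$ to $v_k$ and its highest offers $0$ to $v_{2k+2}$.

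A phase begins with $k+1$ sweeps along the path that uses the chosen feeder and otherwise follows the spine. These clear the feeder and leave a train of length $k$ on the spine, with head at $v_{3k+1}=v_{j_k}$. Stages $r=k,k-1,\dots,1$ follow.

*Stage $r$.* Write $j=j_r$. At the start of the stage, the only nonzero deficits outside the unused feeders form a train of length $r$ on the spine, with head at $v_j$. Make one sweep along the path that uses bypass $r$ and otherwise follows the spine. Now $\delta(b_r)=2r$, $\delta(p_r)=0$ and $\delta(v_j)=2r-2$. The spine carries a train of length $r-1$, whose head is $v_j$ if $r>1$.

Next make $r$ trials. We claim that they begin with

$$\delta(v_j)=d,\qquad\delta(v_{j-1})=\max\{d-2,0\},\qquad\delta(b_r)=d+2, \tag{5}$$

for $d=2r-2,2r-4,\dots,0$ in turn. This holds for the first of them. Given (5), a trial may proceed as follows.

1. It descends the spine to $v_j$ as in a sweep. This is possible because $v_j$ is the only spine neighbor of $b_r$.
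2. At $v_j$, the state $b_r$ offers $d$, the state $v_{j+1}$ offers $d-2$, and the state $v_{j-1}$ offers $\max\{d-2,0\}$. All other offers are at most zero. The problem solver moves to $b_r$, and $\delta(v_j)$ remains $d$.
3. At $b_r$, the offers are $d$ from $v_j$ and $-2$ from $p_r$. The problem solver sets $\delta(b_r)=d$ and returns to $v_j$.
4. Now $b_r$ offers only $d-2$, so the problem solver completes the descent as in a sweep.

This trial costs $D+2$ and is suboptimal. It shifts the deficits on the spine up by one level. If $d>0$, it therefore establishes (5) for $d-2$.

After the $r$ trials, $\delta(b_r)=0$. If $r>1$, the train has its head at $v_{j+r}=v_{j_{r-1}}$, as the next stage requires. If $r=1$, all deficits outside the unused feeders are zero, as the next phase requires. Each phase contains $k+(k-1)+\dots+1=T$ suboptimal trials, which proves the first claim.

For the second claim, let $k=1$ and use only sweeps. Two sweeps bring the single nonzero deficit of a feeder to $v_4$. Then $D-4$ sweeps along the spine bring it to $v_D$, and one more erases it. Each of these $D-1$ trials changes an estimate. Repeat for every feeder. □

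**Theorem 3** *For all integers $D\ge7$ and $n\ge2D$, there is an undirected unit-cost instance with parameters $n$ and $D$ on which some run has $\Omega(n\sqrt D)$ suboptimal trials. There is also one on which some run has $\Omega(nD)$ learning trials. In both, the initial state is fixed and the heuristic is nonnegative and admissible.*

**Proof** Take the largest $k$ with $T+3k+3\le D$. Then $k\ge1$, $k=\Theta(\sqrt D)$ and $D\ge3k+4$. Put

$$m=\left\lfloor\frac{n-D-2k}{k+1}\right\rfloor .$$

The numerator is at least $D-2k>k+1$, and it is also at least $n-5D/3\ge n/6$. Hence $m\ge n/(12(k+1))$, and $mT\ge nk/24$.

For the second claim take $k=1$ and $m=\lfloor(n-D-2)/2\rfloor=\Omega(n)$.

In either case, attach leaves with exact estimates to the goal until there are exactly $n$ non-goal states. No trial visits them, so Lemma 7 applies. □

In these instances $L=D$. Choosing $D=\lfloor n/2\rfloor$ shows that the worst-case numbers of overruns and of learning trials are $\Theta(n^{3/2})$ and $\Theta(n^2)$.

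**Remark 2** Suppose the update is modified so that estimates never decrease. Then the usual backward induction from the goal shows that the last estimate raised in a trial is never raised again, so there are at most $n$ learning trials. For consistent heuristics the modification has no effect. Theorem 3 shows that no linear bound survives once estimates can decrease.

### 4.4 Other state spaces

A bound on overruns that is independent of the heuristic exists for all undirected spaces, but not for directed ones.

**Proposition 1** *In an undirected state space with arbitrary positive costs, every run has at most $2n|A|$ overruns. Among directed state spaces with five states, the number of overruns is unbounded, even with a fixed initial state and nonnegative admissible heuristics.*

**Proof** By Lemma 3, Corollary 1 applies to every overrun. Charge the overrun to the token and the action $(x,z)$ that the corollary provides. After the first charge to this pair, the token's deficit is at most $2w(x,z)$. Between two charges, the token travels a closed walk that includes the slide from $z$ to $x$ and at least one other slide. By Lemma 2 it loses more than $w(x,z)$. A third charge is therefore impossible.

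For the second claim, take states $s,a,v,u,y$ and a positive integer $K$. The actions $(s,a)$, $(a,v)$, $(v,u)$ and $(u,s)$ cost one, $(s,v)$ costs three, and $(u,y)$ costs $K$. The optimal costs of $s,a,v,u$ are $K+3,K+2,K+1,K$.

Suppose all estimates are exact except that $h(v)=q\le K-5$. A trial from $s$ visits $s,v,u,s,a,v,u,y$ and writes, in order,

$$q+3,\quad K+1,\quad q+4,\quad K+3,\quad K+2,\quad q+5,\quad K .$$

The trial is suboptimal, and it leaves the same situation with $q+5$ in place of $q$. Starting from $q=0$ gives $\lfloor K/5\rfloor$ overruns. □

## 5 NONCONVERGENCE OF MTS WITH DECREASING ESTIMATES

### 5.1 The MTS algorithm

MTS works in a connected undirected unit-cost space. It keeps an estimate $h(x,y)$ for each position $x$ of the problem solver and each position $y$ of the target. The two agents take turns, with the target first, and the target may skip a turn. A trial ends when they meet.

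In the version of [12], the problem solver performs one step of Figure 1 on the *column* $h(\cdot,y)$. When the target moves from $y$ to $y'$, the update is

$$h(x,y)\leftarrow h(x,y')-1 . \tag{6}$$

Theorem 1 of [12] states that a trial ends, for any initial estimates, provided the target keeps skipping turns. We ask whether repeated trials eventually become short.

### 5.2 Nonconvergence proof

Take the states $s,u,v,a,b$ with edges $su$, $uv$, $va$, $vb$ and $ab$. Every trial starts with the problem solver at $s$ and the target at $v$.

In an *$(a,b)$-feint*, the target moves to $a$ on its first turn and to $b$ on its second, and then stands still. A $(b,a)$-feint is defined symmetrically.

**Lemma 8** *Suppose that all entries in columns $a$ and $b$, except possibly $h(u,b)=q$, are at least $\mu$. After an $(a,b)$-feint, $h(u,a)=q-1$, and all other entries in these columns are at least $\mu$. The same holds with $a$ and $b$ exchanged.*

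**Proof** The target's first move affects only column $v$. The problem solver must move to $u$, and it sets $h(s,a)=h(u,a)+1\ge\mu$. The target's second move sets $h(u,a)=q-1$ by (6).

The rest of the trial is LRTA\* on column $b$, started at $u$, and it ends by Theorem 1. Its first update overwrites $h(u,b)$ without reading it. By induction, each of its updates reads only values that are at least $\mu$, and so writes such a value. □

**Theorem 4** *On this five-state space, for all initial estimates and all tie-breaking, a target that moves at most twice per trial can make the lengths of the trials unbounded. This holds in particular when the initial estimates are the exact distances.*

**Proof** It suffices to show that, from any table and for any integer $M$, the target can force a trial of more than $M$ moves after finitely many trials.

Let $\mu$ be the smallest current entry. The target alternates $(a,b)$-feints and $(b,a)$-feints. By Lemma 8, after a sufficiently large odd number of them, $h(u,a)=q<\mu-M$ while $h(v,a)\ge\mu$.

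In the next trial the target moves to $a$ and stays there. As long as the problem solver remains in $\{s,u\}$, the state it leaves on its $j$-th move receives the estimate $q+j$. For $j\le M$ this is less than $h(v,a)$, so the next move also stays in $\{s,u\}$. The trial has more than $M$ moves. □

A problem solver that followed shortest paths would catch this target in three moves in every trial.

## 6 RELATED WORK

**LRTA\* with admissible heuristics** Convergence is due to Korf [10]. Barto et al. [2] obtained it without consistency from asynchronous dynamic programming [3]. That method also suggests a way to prove eventual stabilization without admissibility, but it does not count trials. The closest work is [12], whose proof bounds the total excess cost by $\sum_x[h^\star(x)-h_0(x)]$. Koenig [9] gives a related bound for a minimax version. Inequality (4) extends the bound of [12] to arbitrary heuristics. We know of no earlier subquadratic bound on the number of suboptimal trials when estimates may decrease. The worst-case bounds of [8] and the lower bounds of [14] concern the number of moves needed to reach the goal.

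**Inadmissible heuristics** Ishida and Shimbo [7, 13] bounded the eventual solution cost of weighted real-time search with nondecreasing estimates. The framework of Bulitko and Lee [4] also uses updates that only raise estimates. Rivera et al. [11] study weights in the lookahead and in the update rule. Theorems 1 and 2 concern the unmodified update and assume nothing about the heuristic.

**Moving-Target Search** Ishida and Korf [6] proved completeness with admissible, nondecreasing estimates, and [12] removed both conditions. Theorem 4 concerns the update rule of [12]. It does not apply to the nondecreasing rule of [6].

**Proof techniques** The sum of all estimates except the current one is the potential used in [6, 8, 12]. Our tokens refine it by following its summands individually. The minimax path value of Definition 1 comes from off-line search [1, 5]. Last-exit paths and loop erasure are standard tools from the study of random walks.

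## 7 CONCLUSION

We have shown three things. (1) LRTA\* converges for every initial heuristic without any monotonicity of the estimates, which answers the question of [12]. (2) In the state spaces considered there, the worst-case number of overruns is $\Theta(n^{3/2})$ and that of learning trials is $\Theta(n^2)$. The worst cases already occur with admissible heuristics. (3) The completeness of MTS with decreasing estimates cannot be strengthened to convergence.

Two questions remain. Our lower bounds use the freedom to break ties arbitrarily, and a fixed tie-breaking order might allow smaller bounds. We also do not know whether the bound of Proposition 1 for general undirected spaces is tight.

## REFERENCES

[1] A. Bagchi and A. Mahanti, 'Search algorithms under different kinds of heuristics: a comparative study', *Journal of the ACM*, **30**(1), 1–21, (1983).

[2] Andrew G. Barto, Steven J. Bradtke, and Satinder P. Singh, 'Learning to act using real-time dynamic programming', *Artificial Intelligence*, **72**(1–2), 81–138, (1995).

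[3] Dimitri P. Bertsekas and John N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*, Prentice Hall, 1989.

[4] Vadim Bulitko and Greg Lee, 'Learning in real-time search: a unifying framework', *Journal of Artificial Intelligence Research*, **25**, 119–157, (2006).

[5] Rina Dechter and Judea Pearl, 'Generalized best-first search strategies and the optimality of A\*', *Journal of the ACM*, **32**(3), 505–536, (1985).

[6] Toru Ishida and Richard E. Korf, 'Moving-target search: a real-time search for changing goals', *IEEE Transactions on Pattern Analysis and Machine Intelligence*, **17**(6), 609–619, (1995).

[7] Toru Ishida and Masashi Shimbo, 'Improving the learning efficiencies of realtime search', in *Proceedings of AAAI-96*, pp. 305–310, (1996).

[8] Sven Koenig, 'The complexity of real-time search', Technical Report CMU-CS-92-145, Carnegie Mellon University, (1992).

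[9] Sven Koenig, 'Minimax real-time heuristic search', *Artificial Intelligence*, **129**(1–2), 165–197, (2001).

[10] Richard E. Korf, 'Real-time heuristic search', *Artificial Intelligence*, **42**(2–3), 189–211, (1990).

[11] Nicolás Rivera, Jorge A. Baier, and Carlos Hernández, 'Incorporating weights into real-time heuristic search', *Artificial Intelligence*, **225**, 1–23, (2015).

[12] Masashi Shimbo and Toru Ishida, 'Towards real-time search with inadmissible heuristics', in *Proceedings of ECAI-2000*, (2000).

[13] Masashi Shimbo and Toru Ishida, 'Controlling the learning process of real-time heuristic search', *Artificial Intelligence*, **146**(1), 1–41, (2003).

[14] Nathan R. Sturtevant and Vadim Bulitko, 'Scrubbing during learning in real-time heuristic search', *Journal of Artificial Intelligence Research*, **57**, 307–343, (2016).
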